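\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}
\allowdisplaybreaks[1]
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\iv}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\sloppy
\title{The Gain of Jointly Storing the Shares of Several Users in Private Distributed Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider independent users who store files in $L$ servers by means of pairwise secret keys and one-way public messages. Each user has its own recovery and collusion thresholds, and both recovery and secrecy must be perfect. The known optimal solution assumes that a server keeps one separate share per user. We study how much storage is saved when a server may keep any function of what it receives and the key lengths are unrestricted. We prove that the total storage of any $m$ servers can shrink by a factor of at most $\min(2,L/m)$. For suitable thresholds and file lengths, a linear strategy attains this factor to within $2/\sqrt m$, at the price of more storage at the other servers. We also prove that any strategy can be replaced, for long files, by one with separate shares that uses at most $19$ times as much storage at every server.
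\end{abstract}

\section{Introduction}

A storage provider usually serves many customers, and they need not agree on how many failures or breaches their data should survive. Ramp secret sharing \cite{shamir,yamamoto,blakley} lets each customer choose a number $t$ of servers that can recover its file and a number $z<t$ of servers that learn nothing about it. Chou \cite{chou} studied this problem when the shares travel over a public channel and every user shares a secret key with every server. If User~$d$ has thresholds $(t_d,z_d)$ and $n_d$-bit keys, then its largest file has $n_d(t_d-z_d)$ bits, and independent ramp schemes store such files with $\sum_d n_d$ bits per server.

The optimality of this storage cost rests on two features of the model in \cite{chou}. A server must process each user separately, and it is charged for holding all of its keys. A server could, however, combine what it receives from different users and erase the rest. In this paper, we ask how much this can save. Since storage may be much more expensive at some servers than at others, we measure the saving on an arbitrary set of $m$ of the $L$ servers. With perfect recovery and secrecy and unrestricted key lengths, we show that the largest possible saving, over all users, thresholds, and file lengths, is a factor
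\[
\min(2,L/m)-O(1/\sqrt m).
\]
Thus, a large set containing at most half of the servers can sometimes discard almost half of its data, and can never discard more. We also show that no assignment of prices to the servers yields a saving larger than a universal constant.

The main difficulty lies in the converse. A natural argument conditions on the files one at a time, in the order of their thresholds. No such order exists when the intervals $(z_d,t_d]$ are nested, and our construction exploits nested intervals. We instead condition in a random order, which we obtain from the min-wise sampling idea of Broder \cite{broder} and combine with the averaging behind Han's inequality \cite{han}. The construction borrows two ideas. Disclosing the leading coefficients of a polynomial lowers its interpolation threshold, as in \cite{huang,bitar}, and linear shares from independent dealers can be added \cite{benaloh}.

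Section \ref{sec:mot} reviews earlier work and gives a small example. Section \ref{sec:ps} defines the problem, and Section \ref{sec:res} states the main results. Section \ref{sec:ext} treats all the servers simultaneously, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Problem motivation and comparison with separate storage}\label{sec:mot}

Suppose that User $d$ has a file of $f_d$ bits, and call $g_d\triangleq t_d-z_d$ its gap.

\textbf{With separate storage}, each file is encoded with its own ramp scheme. The share sizes achievable for one long file are exactly those for which any $g_d$ shares total at least $f_d$ bits; see \cite{bala} and \cite[Lemma 1]{guo}.

Separate encoding is known to be optimal in several settings, even for a single dealer who holds all the files. It achieves the whole rate region when there is no secrecy constraint \cite{yeung}. When all the files have the same collusion threshold, it achieves the optimal sum rate \cite{bala} and the whole rate region \cite{jiang}. De Santis and Masucci \cite{desantis} proved tight bounds for several ramp secrets with different thresholds. As summarized in \cite{wu}, their conclusion is that independent schemes are best for independent secrets under strong security. We therefore claim no novelty for the case $m=L$ of our converse. When all the gaps equal one, separate encoding is optimal for each individual share \cite[Lemma 2]{wu}.

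Savings from joint encoding are known under weak security \cite{guo,wu}, where one file may serve as the key for another. This mechanism is unavailable to independent users, whose files remain secret even when all the other files are disclosed (Lemma \ref{lem:ind}). Finally, \cite{keshvari} extends \cite{chou} to partial leakage and several collusion levels, for a single file.

\textbf{In this paper, we show that separate encoding is suboptimal even under this strong form of security, and we quantify the loss.} For an example, take $L=5$ and three users with one-symbol files $w_1,w_2,w_3$ and
\[
(z_d,t_d)=(1,4),\ (2,5),\ (2,4).
\]
With separate storage, Servers 1, 2, and 3 need at least $1+1+3/2=7/2$ symbols in total. Now let $q_1,q_2,q_3,u,v$ be independent uniform symbols. Give these three servers the values of $q_1x^2+q_2x+q_3$ at three distinct nonzero points, and give the other two servers
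\begin{align*}
S_4&=(w_1+q_1,\ w_3+q_3,\ u,\ v),\\
S_5&=(w_1+q_1,\ w_3+q_3,\ u+q_1,\ v+w_2+q_2).
\end{align*}
All the thresholds are met with only three symbols at the first three servers. The users do not have to cooperate: each runs this encoder with the other files set to zero, and each server adds up what it receives. The example raises two questions.
\begin{enumerate}
\item How large can the saving be on $m$ out of $L$ servers?
\item Can it be unbounded when the servers have many different storage sizes?
\end{enumerate}

\section{Problem statement}\label{sec:ps}

Notation: $\iv{a}{b}$ is the set of integers from $a$ to $b$, and $[x]^+\triangleq\max(0,x)$. A set used as a subscript denotes the corresponding tuple. For a set $\mc E$ of integers, $\mc E_{<d}\triangleq\{e\in\mc E:e<d\}$.

\medskip
The servers are indexed by $\mc L\triangleq\iv1L$, with $L\geq2$, and the users by $\mc D\triangleq\iv1D$. User $d$ has thresholds $1\leq z_d<t_d\leq L$, a file $F_d$ of $f_d\geq1$ bits, local randomness $R_d$, and an $n_d$-bit key $K_{d,l}$ shared with each Server $l$. All these variables are uniform and mutually independent.

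\begin{defn}\label{def:strat}
A storage strategy with storage vector $\mathbf r=(r_l)_{l\in\mc L}$ has two steps.
\begin{enumerate}
\item User $d$ publishes a function $M_d$ of $(F_d,R_d,K_{d,\mc L})$. We write $M\triangleq M_{\mc D}$.
\item Server $l$ keeps a function $S_l\in\{0,1\}^{r_l}$ of $(M,K_{\mc D,l})$.
\end{enumerate}
For all $d\in\mc D$ and $\mc A,\mc U\subseteq\mc L$ with $|\mc A|\geq t_d$ and $|\mc U|\leq z_d$, we require
\begin{align}
H(F_d|S_{\mc A})&=0\quad\text{(Recoverability)},\label{eq:rec}\\
I(F_{\mc Z_d};M,K_{\mc D,\mc U})&=0\quad\text{(Security)},\label{eq:sec}
\end{align}
where $\mc Z_d\triangleq\{e\in\mc D:z_e\geq z_d\}$. The strategy is \emph{separate} if each $S_l$ is a concatenation of strings $S_{l,d}$, $d\in\mc D$, where $S_{l,d}$ depends only on $(M_d,K_{d,l})$.
\end{defn}

Conditions \eqref{eq:rec} and \eqref{eq:sec} are those of \cite[Section V]{chou}, where all strategies are separate. For $\mc B\subseteq\mc L$, we write $r(\mc B)\triangleq\sum_{l\in\mc B}r_l$.

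\begin{defn}\label{def:sep}
Let $\mc R_{\rm sep}$ be the set of sums $\sum_{d\in\mc D}\mathbf x_d$, where $\mathbf x_d\in\mathbb R_+^L$ and any $g_d$ entries of $\mathbf x_d$ add up to at least $f_d$. For $m\in\mc L$, let
\[
\mc D_m\triangleq\{d\in\mc D:g_d\leq m\},\qquad
\sigma_m\triangleq m\sum_{d\in\mc D_m}\frac{f_d}{g_d}.
\]
\end{defn}

By the single-file result recalled in Section \ref{sec:mot}, with shares delivered by one-time pads, $\mc R_{\rm sep}$ is the storage region of separate strategies for long files and keys. If $|\mc B|=m$, then $\sigma_m$ is the minimum of $r(\mc B)$ over $\mc R_{\rm sep}$. Indeed, a file with $g_d>m$ can be kept entirely outside $\mc B$. A file with $g_d\leq m$ puts at least $mf_d/g_d$ bits in $\mc B$, by averaging over the $g_d$-subsets of $\mc B$, and equal shares attain this value.

\begin{defn}
The joint storage gain is
\[
\Gamma(L,m)\triangleq\sup\frac{\sigma_m}{r(\mc B)},
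\]
where the supremum is over all sets $\mc B$ of $m$ servers and all strategies with $\sigma_m>0$, for any number of users and any thresholds, file lengths, and key lengths.
\end{defn}

Storage outside $\mc B$ is unconstrained in both the numerator and the denominator.

\section{Main results}\label{sec:res}

\subsection{Impossibility results}

\begin{thm}[Converse on the storage of $m$ servers]\label{th:conv}
For every strategy and every set $\mc B$ of $m\geq1$ servers,
\[
r(\mc B)\geq\frac{m+1}{\min(2m,L+1)}\,\sigma_m .
\]
\end{thm}
\begin{proof}
See Appendices \ref{app:pre} and \ref{app:conv}.
\end{proof}

Theorem \ref{th:conv} covers nonlinear strategies, and its constant does not depend on the number of users. The proof places conditional entropies of the stored data on a grid and follows monotone paths through it. Each file is revealed at a random point of each path, and the resulting entropy drops are regrouped along rows to recover the file lengths.

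All the entropies in the proof are conditioned on $M$, so the theorem also holds with $H(S_l|M)$ in place of $r_l$. Consequently, the storage cost in \cite{chou} cannot be improved when every user is at capacity, even if the servers may erase their keys and combine shares.

\begin{cor}
If $f_d=n_dg_d$ for all $d\in\mc D$, then every strategy has $r_l\geq\sum_dn_d$ for all $l\in\mc L$.
\end{cor}
\begin{proof}
The case $m=L$ gives $\sum_lH(S_l|M)\geq L\sum_dn_d$. Each term is at most $H(K_{\mc D,l})=\sum_dn_d$, so each term equals $\sum_dn_d$.
\end{proof}

\subsection{Achievability and the optimal gain}

\begin{thm}\label{th:ach}
Let $\mc B$ be a set of $m$ servers, and let $p$ and $\nu$ be integers with $1\leq p\leq\min(m-1,L-m)$ and $2^\nu>L$. Consider $p+1$ users with keys of $2m\nu$ bits and
\[
(z_d,t_d,f_d)=\begin{cases}(d,\ d+m,\ \nu),&d\leq p,\\(p,\ m+1,\ (m-p)\nu),&d=p+1.\end{cases}
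\]
There is a linear strategy with $r_l=\nu$ for $l\in\mc B$ and $r_l=2m\nu$ for $l\notin\mc B$. It satisfies
\begin{equation}\label{eq:ratio}
\frac{\sigma_m}{r(\mc B)}=1+\frac pm-\frac1{m-p+1}.
\end{equation}
\end{thm}
\begin{proof}
See Appendix \ref{app:ach}.
\end{proof}

The users in Theorem \ref{th:ach} only need the encoders allowed in \cite{chou}. A server only adds keys and messages to one register as they arrive, so it never has to hold its keys separately. The example of Section \ref{sec:mot} is the case $(L,m,p)=(5,3,2)$, with unneeded symbols removed.

Theorems \ref{th:conv} and \ref{th:ach} determine the gain up to a term that vanishes as $m$ grows.

\begin{thm}\label{th:gain}
For all $L\geq2$ and $m\in\iv1L$,
\[
\min\Big(2,\frac Lm\Big)-\frac2{\sqrt m}\leq\Gamma(L,m)\leq\min\Big(2,\frac Lm\Big).
\]
\end{thm}
\begin{proof}
See Appendix \ref{app:gain}.
\end{proof}

Results interpretation: Suppose that a fraction $\alpha$ of the servers of a large system is expensive. For the most favorable thresholds and file lengths, joint storage reduces the load of these servers to about $\max(1/2,\alpha)$ times the best separate load. No choice of thresholds allows a larger reduction.

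\section{Extension to the whole storage vector}\label{sec:ext}

Theorem \ref{th:conv} compares a strategy with a separate one that is tailored to $\mc B$. The next result provides one separate allocation that is competitive at all the servers at once.

\begin{thm}\label{th:vec}
The storage vector $\mathbf r$ of every strategy satisfies $19\,\mathbf r\in\mc R_{\rm sep}$. This statement becomes false if $19$ is replaced by any constant smaller than $2$.
\end{thm}
\begin{proof}
See Appendix \ref{app:vec}.
\end{proof}

In particular, for any nonnegative prices per bit at the servers, the cheapest point of $\mc R_{\rm sep}$ costs at most $19$ times as much as the cheapest strategy.

The proofs of Theorems \ref{th:conv} and \ref{th:vec} use the keys and messages only through Lemma \ref{lem:ind}, and the encoder of Theorem~\ref{th:ach} has the property stated in that lemma. Hence, Theorems \ref{th:conv}--\ref{th:vec} also hold for a single dealer with secure channels, provided that each secret must stay hidden from its forbidden coalitions even when they know the other secrets.

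\section{Concluding remarks}\label{sec:con}

We removed the requirement of separate shares from the multi-user model of \cite{chou}. With perfect recovery and secrecy, one-way communication, and unrestricted key lengths, the largest gain on $m$ of $L$ servers is $\min(2,L/m)$ up to $2/\sqrt m$. There is no gain when every file is as long as the keys permit.

We have not determined the best constant in Theorem \ref{th:vec}, which lies between $2$ and $19$, or the exact value of $\Gamma(L,m)$ for $1<m<L$. Our construction also uses long keys and large shares outside $\mc B$. The least amount of these resources needed for a given gain is unknown to us.

\appendices

\section{Preliminary lemmas}\label{app:pre}

Fix a strategy and number the users so that $t_1\leq\dots\leq t_D$.

\begin{lem}\label{lem:ind}
If $|\mc U|\leq z_d$, then $F_d$ is independent of $(M,S_{\mc U},F_{\mc D\setminus\{d\}})$.
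\end{lem}
\begin{proof}
The tuples $T_e\triangleq(F_e,R_e,K_{e,\mc L})$ are independent, and $M_e$ is a function of $T_e$. By \eqref{eq:sec}, $F_d$ is independent of $(M_d,K_{d,\mc U})$. It is therefore independent of $(M_d,K_{d,\mc U},(T_e)_{e\neq d})$, which determines the stated variables.
\end{proof}

\emph{In the rest of Appendices \ref{app:pre} and \ref{app:conv}, all information quantities are conditioned on $M$, which we omit.} Lemma \ref{lem:ind} has two consequences.
\begin{itemize}
\item[(P1)] The files are independent and $H(F_d)=f_d$. Hence, for $d\notin\mc J$, $I(F_d;S_{\mc A}|F_{\mc J})=I(F_d;S_{\mc A},F_{\mc J})$. This quantity is nondecreasing in $\mc J$. It equals $0$ if $|\mc A|\leq z_d$ and, by \eqref{eq:rec}, it equals $f_d$ if $|\mc A|\geq t_d$.
\item[(P2)] If $|\mc A|\leq z_e$, then conditioning on $F_e$ does not change any information quantity that involves only $S_{\mc A}$ and the other files.
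\end{itemize}
We also need a telescoping bound. Let $\mc E\subseteq\mc D$, and let $(\mc A_d)_{d\in\mc E}$ be subsets of $\mc A$ that are nondecreasing in $d$. For any variable $Y$,
\begin{equation}\label{eq:tele}
\sum_{d\in\mc E}I(F_d;Y|S_{\mc A_d},F_{\mc E_{<d}})\leq H(Y)-H(Y|S_{\mc A},F_{\mc E}).
\end{equation}
To see this, condition $Y$ on $S_{\mc A_d}$ and then on $F_d$, for each $d$ in increasing order. The summands are some of the successive entropy drops, and the other drops are nonnegative.

\begin{lem}\label{lem:block}
For any set $\mc B$ of $m$ servers,
\[
H(S_{\mc B})\geq\sum_{d\in\mc D_m}f_d+H(S_{\mc B}|S_{\mc L\setminus\mc B},F_{\mc D_m}).
\]
\end{lem}
\begin{proof}
For $d\in\mc D_m$, let $\mc A_d$ consist of the first $[t_d-m]^+$ servers outside $\mc B$. Then $|\mc A_d|\leq z_d$ and $|\mc A_d\cup\mc B|\geq t_d$. Apply \eqref{eq:tele} with $Y=S_{\mc B}$ and $\mc E=\mc D_m$. By (P1), the summand of index $d$ equals $f_d$.
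\end{proof}

\subsection{A grid of conditional entropies}

Partition $\mc L$ into sets $\mc B,\mc C,\mc H$ of sizes $m\geq1$, $h\geq0$, and $\beta\geq0$. The set $\mc H$ will be empty except in the proof of Theorem \ref{th:vec}. Let $(b_1,\dots,b_m)$ be a uniformly random ordering of $\mc B$. Let $\mc A(i,j)$ consist of $b_1,\dots,b_i$ and the first $j$ servers of $\mc C$.

A \emph{cell} is a pair $(i,j)\in\iv1m\times\iv0h$. Its \emph{row} is $j$ and its \emph{level} is $i+j$. A \emph{path} is a sequence of cells in which each step adds one to one coordinate. For $\mc J\subseteq\mc D$, define
\[
G(i,j|\mc J)\triangleq\E\big[H(S_{b_i}|S_{\mc A(i-1,j)},F_{\mc J})\big].
\]
Here and below, an information quantity is computed for fixed index sets, and $\E$ then averages over these sets. We have $G(1,0|\emptyset)\leq r(\mc B)/m$, and $G$ is nonincreasing in $j$ and $\mc J$. It is also nonincreasing in $i$: in $G(i+1,j|\mc J)$, drop $S_{b_i}$ from the conditioning and exchange $b_i$ with $b_{i+1}$.

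\subsection{A random order on the files}

Fix disjoint sets $\mc E,\mc J_0\subseteq\mc D$ such that $g_d>\beta$ for all $d\in\mc E$. For $d\in\mc E$, define
\[
s_d\triangleq t_d-\beta,\quad \mc I_d\triangleq\iv{z_d+1}{s_d},\quad \gamma_d\triangleq|\mc I_d|=g_d-\beta .
\]
Let $\pi$ be a uniformly random permutation of $\iv1L$, independent of the ordering of $\mc B$. Let $\tau_d$ be the element of $\mc I_d$ at which $\pi$ is smallest, so that $\tau_d$ is uniform on $\mc I_d$. Write $e\prec d$ if $\tau_e<\tau_d$, or if $\tau_e=\tau_d$ and $e<d$. Set $\mc J_d\triangleq\mc J_0\cup\{e\in\mc E:e\prec d\}$. For a cell whose level is in $\mc I_d$, define
\[
\delta_d(i,j)\triangleq\E\big[I(F_d;S_{b_i}|S_{\mc A(i-1,j)},F_{\mc J_d})\,\big|\,\tau_d=i+j\big].
\]
The next two lemmas bound sums of these nonnegative terms, from above along a path and from below along a row.

\begin{lem}\label{lem:path}
Consider a path from a cell $v$ to a cell $v'$ whose levels include every $\mc I_d$, $d\in\mc E$. If $v_k$ denotes its cell of level $k$, then
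\[
G(v|\mc J_0)-G(v'|\mc J_0\cup\mc E)\geq\sum_{d\in\mc E}\frac1{\gamma_d}\sum_{k\in\mc I_d}\delta_d(v_k).
\]
\end{lem}
\begin{proof}
Fix $\pi$ and follow the path. Add the users to the conditioning set in the order $\prec$, with User $d$ added at level $\tau_d$. Moving to the next cell does not increase $G$. Adding User $d$ at the cell $(i,j)$ decreases $G$ by the average of $I(F_d;S_{b_i}|S_{\mc A(i-1,j)},F_{\mc J_d})$ over the orderings of $\mc B$. Sum these decreases and average over $\pi$.
\end{proof}

\begin{lem}\label{lem:row}
Let $d\in\mc E$ and $j\in\iv0h$ satisfy $s_d-m\leq j\leq z_d$. Then
\[
\sum_{k\in\mc I_d}\delta_d(k-j,j)\geq f_d-\E\big[I(F_d;S_{\mc H}|S_{\mc A(s_d-j,j)},F_{\mc E_{<d}})\big].
\]
\end{lem}
\begin{proof}
For $k\in\iv{z_d}{s_d}$ and a fixed set $\mc J\not\ni d$, let
\[
\Phi(k,\mc J)\triangleq\E\big[I(F_d;S_{\mc A(k-j,j)}|F_{\mc J})\big].
\]
We first show that, whenever $k,k+1\in\mc I_d$,
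\begin{equation}\label{eq:swap}
\E[\Phi(k,\mc J_d)|\tau_d=k]=\E[\Phi(k,\mc J_d)|\tau_d=k+1].
\end{equation}
Exchanging the values $\pi(k)$ and $\pi(k+1)$ is a bijection from the event $\{\tau_d=k\}$ to the event $\{\tau_d=k+1\}$. Take $\pi$ in the first event and $e\in\mc E\setminus\{d\}$. There are three cases.
\begin{itemize}
\item If $s_e\leq k$, then $\tau_e\leq k$ always holds, and $e<d$ because $s_e<s_d$. Thus, $e\prec d$ both before and after the exchange.
\item If $z_e<k<s_e$, then $k,k+1\in\mc I_e$, and $\tau_e\neq k+1$ because $\pi(k)<\pi(k+1)$. Either $\tau_e=k$ and it moves together with $\tau_d$, or $\tau_e\notin\{k,k+1\}$ and it does not move. In both cases, the order of $e$ and $d$ is preserved.
\item If $z_e\geq k$, then $\Phi(k,\mc J)$ does not depend on whether $e\in\mc J$, by (P2).
\end{itemize}
The exchange therefore preserves $\Phi(k,\mc J_d)$, which proves \eqref{eq:swap}. Next,
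\begin{align*}
&\sum_{k\in\mc I_d}\delta_d(k-j,j)\\
&\stackrel{(a)}=\sum_{k\in\mc I_d}\E[\Phi(k,\mc J_d)-\Phi(k-1,\mc J_d)|\tau_d=k]\\
&\stackrel{(b)}=\E[\Phi(s_d,\mc J_d)|\tau_d=s_d]\\
&\stackrel{(c)}\geq\Phi(s_d,\mc E_{<d})\\
&\stackrel{(d)}=f_d-\E\big[I(F_d;S_{\mc H}|S_{\mc A(s_d-j,j)},F_{\mc E_{<d}})\big],
\end{align*}
where $(a)$ is the chain rule, $(b)$ follows by telescoping with \eqref{eq:swap} and $\Phi(z_d,\cdot)=0$, $(c)$ follows from (P1) because $\tau_d=s_d$ implies $\mc E_{<d}\subseteq\mc J_d$, and $(d)$ follows from (P1) because $|\mc A(s_d-j,j)\cup\mc H|=t_d$.
\end{proof}

\section{Proof of Theorem \ref{th:conv}}\label{app:conv}

Lemma \ref{lem:two} below, with $\mc H=\emptyset$ and $\gamma=1$, gives $r(\mc B)\geq\frac{m+1}{2m}\sigma_m$. Lemma \ref{lem:L} gives the other half of the theorem.

\begin{lem}\label{lem:two}
Let $\mc B,\mc H\subseteq\mc L$ be disjoint sets of sizes $m\geq1$ and $\beta\geq0$, and let $\gamma\in\iv1m$. Then
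\[
\sum_{d:\,\gamma\leq g_d-\beta\leq m}\frac{f_d}{g_d-\beta}\leq\frac{2\,r(\mc B)}{m+1}+\frac{r(\mc H)}{\gamma}.
\]
\end{lem}
\begin{proof}
Let $\mc E$ be the set of users in the sum, and let $\mc J_0=\emptyset$. For $c\in\iv1m$, let Path $c$ run straight from $(1,0)$ to $(c,0)$, then to $(c,h)$, and then to $(m,h)$. With the notation $\langle u\rangle\triangleq\min(h,[u]^+)$, its cell of level $k\in\iv1{m+h}$ is
\[
v_{c,k}\triangleq(k-\langle k-c\rangle,\ \langle k-c\rangle).
\]
Every $\mc I_d$ is contained in $\iv1{m+h}$. Define
\[
\epsilon_{c,d}\triangleq\E\big[I(F_d;S_{\mc H}|S_{\mc A(v_{c,s_d})},F_{\mc E_{<d}})\big].
\]
The sets $\mc A(v_{c,s_d})$ are nondecreasing in $d$, so \eqref{eq:tele} gives $\sum_{d\in\mc E}\epsilon_{c,d}\leq r(\mc H)$ for every $c$. Then,
\begin{align*}
r(\mc B)&\stackrel{(a)}\geq\sum_{d\in\mc E}\frac1{\gamma_d}\sum_{k\in\mc I_d}\sum_{c=1}^m\delta_d(v_{c,k})\\
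&\stackrel{(b)}\geq\sum_{d\in\mc E}\frac1{\gamma_d}\sum_{c=\gamma_d}^m\sum_{k\in\mc I_d}\delta_d(v_{c-s_d+k,\,k})\\
&\stackrel{(c)}\geq\sum_{d\in\mc E}\frac1{\gamma_d}\sum_{c=\gamma_d}^m(f_d-\epsilon_{c,d})\\
&\stackrel{(d)}\geq\sum_{d\in\mc E}\frac{m-\gamma_d+1}{\gamma_d}f_d-\frac{m-\gamma+1}{\gamma}r(\mc H).
\end{align*}
Step $(a)$ sums Lemma \ref{lem:path} over the $m$ paths. Step $(b)$ drops nonnegative terms, since for fixed $d$ and $k$ the indices $c-s_d+k$ are distinct elements of $\iv1m$. For $(c)$, all the cells of the innermost sum lie in the row $j=\langle s_d-c\rangle$. We have $s_d-m\leq j\leq z_d$, because $s_d-c$ satisfies these bounds, $s_d-m\leq h$, and $z_d\geq0$. Lemma \ref{lem:row} thus applies. Step $(d)$ uses $\gamma_d\geq\gamma$ and the bound on $\sum_d\epsilon_{c,d}$.

Finally, Lemma \ref{lem:block} applied to $\mc B\cup\mc H$ gives $r(\mc B)\geq\sum_{d\in\mc E}f_d-r(\mc H)$. Add the two inequalities and divide by $m+1$.
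\end{proof}

\begin{lem}\label{lem:L}
For any set $\mc B$ of $m\geq1$ servers, $(L+1)\,r(\mc B)\geq(m+1)\,\sigma_m$.
\end{lem}
\begin{proof}
Take $\mc H=\emptyset$, so that $h=L-m$, and let $\bar r\triangleq r(\mc B)/m$. Consider cells $(i,j)$ and $(i',j)$ with $i\leq i'$. If $\mc I_d\subseteq\iv{i+j}{i'+j}$ for all $d\in\mc E$, then Lemmas \ref{lem:path} and \ref{lem:row} give
\begin{equation}\label{eq:seg}
G(i,j|\mc J_0)-G(i',j|\mc J_0\cup\mc E)\geq\sum_{d\in\mc E}\frac{f_d}{g_d}.
\end{equation}
We deduce that, for $c\in\iv1m$ and $j\in\iv0h$,
\begin{align}
\bar r-G(c,0|\emptyset)&\geq\sum_{d:\,t_d<c}\frac{f_d}{g_d},\label{eq:i1}\\
G(c,h|\mc D_m)&\geq\sum_{d:\,z_d\geq c+h}\frac{f_d}{g_d},\label{eq:i2}\\
\bar r&\geq\sum_{d:\,t_d-m\leq j\leq z_d}\frac{f_d}{g_d}.\label{eq:i3}
\end{align}
In each case, $\mc E$ is the set of users in the sum, and $\mc E\subseteq\mc D_m$.
\begin{itemize}
\item For \eqref{eq:i1}, apply \eqref{eq:seg} from $(1,0)$ to $(c,0)$ with $\mc J_0=\emptyset$. Here, $G(c,0|\mc E)=G(c,0|\emptyset)$ because any $c-1$ servers determine $F_{\mc E}$.
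\item For \eqref{eq:i2}, apply it from $(c,h)$ to $(m,h)$ with $\mc J_0=\mc D_m\setminus\mc E$. Here, $G(c,h|\mc J_0)=G(c,h|\mc D_m)$ by (P2).
\item For \eqref{eq:i3}, apply it from $(1,j)$ to $(m,j)$ with $\mc J_0=\emptyset$.
\end{itemize}
By the chain rule, Lemma \ref{lem:block} reads
\[
\sum_{c=1}^m\big[G(c,0|\emptyset)-G(c,h|\mc D_m)\big]\geq\sum_{d\in\mc D_m}f_d .
\]
Add to this inequality \eqref{eq:i1} and \eqref{eq:i2} for all $c$, and \eqref{eq:i3} for all $j$. The left-hand sides sum to $(m+h+1)\bar r=(L+1)\bar r$. On the right-hand side, the coefficient of $f_d/g_d$, $d\in\mc D_m$, is
\begin{align*}
&g_d+[m-t_d]^++[z_d-h]^+\\
&\qquad+\big(\min(z_d,h)-[t_d-m]^++1\big)\\
&=g_d+(m-t_d)+z_d+1=m+1 .
\end{align*}
Multiplying by $m$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{th:ach}}\label{app:ach}

We work over the field $\mathbb F$ with $2^\nu$ elements and assign distinct nonzero points $\xi_l$ to the servers. In Shamir's scheme \cite{shamir} with threshold $k$, the share of Server $l$ is the value at $\xi_l$ of a uniformly random polynomial of degree less than $k$ whose constant term is the secret. Any $k$ shares determine the secret, and fewer shares are independent of it.

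\subsection{An encoder for all the files}

Write $F_d=w_d\in\mathbb F$ for $d\leq p$, and $F_{p+1}=(w_{p+1},\dots,w_m)$. Draw $q_1,\dots,q_m$ independently and uniformly from $\mathbb F$, and set
\[
Q(x)\triangleq\sum_{s=1}^mq_sx^{m-s},\qquad y_s\triangleq w_s+q_s .
\]
Server $l\in\mc B$ receives the single symbol $Q(\xi_l)$. Each server outside $\mc B$ receives one share from each of the following $2m$ independently randomized Shamir sharings:
\begin{itemize}
\item $q_s$ with threshold $s+1$, for $s\in\iv1m$;
\item $y_s$ with threshold $s$, for $s\in\iv1p$;
\item $y_s$ with threshold $1$, for $s\in\iv{p+1}m$.
\end{itemize}
A threshold may exceed $L-m$. The resulting map $\Psi(w,\rho)$ is linear, where $\rho$ collects all the random symbols.

Consider $i$ servers in $\mc B$ and $j$ servers outside $\mc B$. They learn
\begin{equation}\label{eq:view}
\begin{gathered}
i\text{ values of }Q,\quad(q_s)_{s<j},\quad(y_s)_{s\leq\min(j,p)},\\
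\text{and, if }j\geq1,\quad(y_s)_{s>p}.
\end{gathered}
\end{equation}
Given \eqref{eq:view}, the distribution of their shares does not depend on $(w,q)$.

\emph{Analysis of recoverability}: Suppose that $i+j\geq m+1$, so that $j\geq1$. The unknown coefficients of $Q$ are its $[m-j+1]^+\leq i$ lowest ones, and interpolation determines them. The servers thus obtain $Q$, and then $F_{p+1}$ from $(y_s)_{s>p}$. If moreover $i+j\geq m+d$ with $d\leq p$, then $j\geq d$. The servers then know $y_d$ and obtain $F_d$.

\emph{Analysis of security}: We show that if $i+j\leq z_d$, then, for any fixed value of the other files, the distribution of \eqref{eq:view} does not depend on $F_d$.

First, let $d\leq p$, so that $i+j\leq d$. If $j<d$, then \eqref{eq:view} does not involve $w_d$. If $j=d$, then $i=0$, and $w_d$ and $q_d$ occur in \eqref{eq:view} only through their sum, which is uniform and independent of the other entries.

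Next, let $d=p+1$, so that $i+j\leq p$. The entries of \eqref{eq:view} are determined by $(w_s)_{s\leq p}$ and the vector
\[
V\triangleq\big((q_s)_{s\leq j},\ (y_s)_{s>p},\ \text{the $i$ values of }Q\big).
\]
The coefficients $q_{j+1},\dots,q_p$ enter $V$ only through the values of $Q$, with the $i\times(p-j)$ matrix $(\xi_l^{m-s})_{l,\,j<s\leq p}$. Up to nonzero row factors, this is a Vandermonde matrix, and it has rank $i$ because $i\leq p-j$. Hence, $V$ is uniform for every value of $w$.

\subsection{The strategy for independent users}

Let $w^{(d)}$ agree with $w$ on the symbols of $F_d$ and vanish elsewhere. User $d$ draws its own $\rho_d$ and computes $(X_{d,l})_{l\in\mc L}\triangleq\Psi(w^{(d)},\rho_d)$. It publishes $M_{d,l}\triangleq X_{d,l}+K_{d,l}$ for every $l$, where only one key symbol is used when $l\in\mc B$. Server $l$ keeps $S_l\triangleq\sum_d(M_{d,l}-K_{d,l})$. By linearity,
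\[
S_{\mc L}=\Psi\Big(w,\sum_d\rho_d\Big),
\]
so \eqref{eq:rec} holds.

Let $|\mc U|\leq z_e$. By the security analysis above, $X_{e,\mc U}$ is independent of $F_e$. The pair $(K_{e,\mc U},M_{e,\mc L\setminus\mc U})$ is uniform and independent of $(F_e,X_{e,\mc L})$. Therefore, $I(F_e;M_e,K_{e,\mc U})=0$. Since the users are independent, for $|\mc U|\leq z_d$ we obtain
\[
I(F_{\mc Z_d};M,K_{\mc D,\mc U})=\sum_{e\in\mc Z_d}I(F_e;M_e,K_{e,\mc U})=0,
\]
which is \eqref{eq:sec}.

Finally, the first $p$ users have gap $m$, and the last one has gap $m-p+1\leq m$. Since $r(\mc B)=m\nu$, we have $\sigma_m/r(\mc B)=\frac pm+\frac{m-p}{m-p+1}$, which is \eqref{eq:ratio}.

\section{Proof of Theorem \ref{th:gain}}\label{app:gain}

The upper bound follows from Theorem \ref{th:conv}, since $\frac{L+1}{m+1}\leq\frac Lm$. For $m\in\{1,L\}$, the lower bound is at most $1$, and one user with Shamir's scheme shows that $\Gamma(L,m)\geq1$.

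Otherwise, let $k\triangleq\lceil\sqrt m\rceil\in\iv2m$, and apply Theorem \ref{th:ach} with $p=\min(m+1-k,L-m)$. Then $m-p+1\geq k$, so \eqref{eq:ratio} is at least
\[
\min\Big(2-\frac{k-1}m,\ \frac Lm\Big)-\frac1k\geq\min\Big(2,\frac Lm\Big)-\frac2{\sqrt m}.
\]

\section{Proof of Theorem \ref{th:vec}}\label{app:vec}

If $\kappa\,\mathbf r\in\mc R_{\rm sep}$, then $\kappa\,r(\mc B)\geq\sigma_m$ for every set $\mc B$ of $m$ servers. The second claim thus follows from Theorem \ref{th:gain} with $L=2m$ and $m\to\infty$.

For the first claim, number the servers so that $r_1\leq\dots\leq r_L$, and let $P(k)\triangleq\sum_{l\leq k}r_l$. By Lemma \ref{lem:block},
\begin{equation}\label{eq:prefix}
\sum_{d:\,g_d\leq k}f_d\leq P(k),\qquad k\in\mc L .
\end{equation}
We group the users by their gaps. Let $a_0\triangleq0$, and let $a_1$ be the first index with $r_{a_1}>0$. For $i\geq1$, let $a_{i+1}$ be the first index $a>a_i$ such that
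\[
P(a)\geq5P(a_i)\quad\text{and}\quad r_a\geq2r_{a_i}.
\]
If there is no such index, set $a_{i+1}\triangleq L+1$ and $N\triangleq i$, and stop. By \eqref{eq:prefix}, every gap is at least $a_1$, so the sets $\mc G_i\triangleq\{d:a_i\leq g_d<a_{i+1}\}$, $i\in\iv1N$, partition $\mc D$. For $d\in\mc G_i$, let
\[
W_d\triangleq\sum_{l\leq g_d}\min(r_l,r_{a_i})=P(a_i)+(g_d-a_i)r_{a_i}.
\]

\begin{lem}\label{lem:five}
For every $i\in\iv1N$, $\sum_{d\in\mc G_i}f_d/W_d\leq5$.
\end{lem}
\begin{proof}
Write $a=a_i$ and $b=a_{i+1}-1$. By construction, $P(b)<5P(a)$ or $r_b<2r_a$. In the first case, the claim follows from \eqref{eq:prefix} and $W_d\geq P(a)$.

In the second case, let $\gamma\triangleq\lfloor P(a)/r_a\rfloor\in\iv1a$ and $\beta\triangleq a-\gamma$. Then $W_d\geq(g_d-\beta)r_a$ and $P(\beta)\leq P(a)-r_a\leq\gamma r_a$. Lemma \ref{lem:two} with $\mc H=\iv1\beta$ and $\mc B=\iv{\beta+1}b$ gives
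\[
\sum_{d\in\mc G_i}\frac{f_d}{W_d}\leq\frac1{r_a}\Big(2r_b+\frac{P(\beta)}\gamma\Big)\leq5 .\qedhere
\]
\end{proof}

For $d\in\mc G_i$, define $\mathbf x_d$ by
\[
x_{d,l}\triangleq\begin{cases}0,&l\leq a_{i-1},\\[1mm]\dfrac{5f_d}{4W_d}\min(r_l,r_{a_i}),&l>a_{i-1}.\end{cases}
\]
The entries of $\mathbf x_d$ are nondecreasing. Its first $g_d$ entries sum to $\frac{5f_d}{4W_d}(W_d-P(a_{i-1}))$, which is at least $f_d$ because $P(a_{i-1})\leq P(a_i)/5\leq W_d/5$. Hence, $\sum_d\mathbf x_d\in\mc R_{\rm sep}$. For every $l\in\mc L$,
\[
\sum_{d\in\mc D}x_{d,l}\stackrel{(a)}\leq\frac{25}4\sum_{i\leq N:\,a_{i-1}<l}\min(r_l,r_{a_i})\stackrel{(b)}\leq\frac{75}4\,r_l ,
\]
where $(a)$ is Lemma \ref{lem:five}. For $(b)$, the last term of the sum is at most $r_l$. The other terms equal $r_{a_i}\leq r_l$ and at least double from one to the next, so they total at most $2r_l$. Since $\mc R_{\rm sep}$ is closed under increasing coordinates, $19\,\mathbf r\in\mc R_{\rm sep}$.

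\begin{thebibliography}{16}

\bibitem{shamir}
A.~Shamir, ``How to share a secret,'' \emph{Communications of the ACM}, vol.~22, no.~11, pp. 612--613, 1979.

\bibitem{yamamoto}
H.~Yamamoto, ``Secret sharing system using $(k,L,n)$ threshold scheme,'' \emph{Electronics and Communications in Japan (Part I)}, vol.~69, no.~9, pp. 46--54, 1986.

\bibitem{blakley}
G.~R. Blakley and C.~Meadows, ``Security of ramp schemes,'' in \emph{CRYPTO}, 1984, pp. 242--268.

\bibitem{chou}
R.~A. Chou, ``Quantifying the cost of privately storing data in distributed storage systems,'' arXiv:2207.13681, 2022.

\bibitem{broder}
A.~Z. Broder, ``On the resemblance and containment of documents,'' in \emph{Compression and Complexity of Sequences}, 1997, pp. 21--29.

\bibitem{han}
T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Information and Control}, vol.~36, no.~2, pp. 133--156, 1978.

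\bibitem{huang}
W.~Huang, M.~Langberg, J.~Kliewer, and J.~Bruck, ``Communication efficient secret sharing,'' \emph{IEEE Transactions on Information Theory}, vol.~62, no.~12, pp. 7195--7206, 2016.

\bibitem{bitar}
R.~Bitar and S.~El~Rouayheb, ``Staircase codes for secret sharing with optimal communication and read overheads,'' \emph{IEEE Transactions on Information Theory}, vol.~64, no.~2, pp. 933--943, 2018.

\bibitem{benaloh}
J.~C. Benaloh, ``Secret sharing homomorphisms: Keeping shares of a secret secret,'' in \emph{CRYPTO}, 1986, pp. 251--260.

\bibitem{bala}
A.~Balasubramanian, H.~D. Ly, S.~Li, T.~Liu, and S.~L. Miller, ``Secure symmetrical multilevel diversity coding,'' arXiv:1201.1935, 2012.

\bibitem{guo}
T.~Guo, C.~Tian, T.~Liu, and R.~W. Yeung, ``Weakly secure symmetric multilevel diversity coding,'' arXiv:2006.05839, 2020.

\bibitem{yeung}
R.~W. Yeung and Z.~Zhang, ``On symmetrical multilevel diversity coding,'' \emph{IEEE Transactions on Information Theory}, vol.~45, no.~2, pp. 609--621, 1999.

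\bibitem{jiang}
J.~Jiang, N.~Marukala, and T.~Liu, ``Symmetrical multilevel diversity coding and subset entropy inequalities,'' arXiv:1111.0689, 2011.

\bibitem{desantis}
A.~De~Santis and B.~Masucci, ``Multiple ramp schemes,'' \emph{IEEE Transactions on Information Theory}, vol.~45, no.~5, pp. 1720--1728, 1999.

\bibitem{wu}
J.~Wu, N.~Liu, and W.~Kang, ``Multiple threshold schemes under the weak secure condition,'' arXiv:2312.05737, 2023.

\bibitem{keshvari}
M.~Keshvari and R.~A. Chou, ``Communication and privacy trade-offs in distributed storage with shared secret keys,'' arXiv:2610.39112, 2026.

\end{thebibliography}
\end{document}
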